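\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{nas}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{zau}{Remark}[section]
\newtheorem{pry}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}{\int_{-\pi}^{\pi}}

\begin{document}

\title{A short proof of the forecasting theorem for minimal sequences with periodically stationary multiple seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luz and Moklyachuk on the optimal forecast of a linear functional of a sequence with stationary, or periodically stationary, generalized multiple increments. The spectral density is assumed to be known and to satisfy the minimality condition, and the functional, rewritten in terms of the increments, is assumed to have summable coefficients. The formulas of the theorem contain the inverse of an infinite block Toeplitz matrix. We identify this inverse with the covariance matrix of the forecast errors of the increments, so that no infinite system has to be solved. Apart from the spectral representation, the identification uses only orthogonal projection, the Cauchy--Schwarz inequality and Parseval's identity. It applies to unbounded spectral densities and needs no spectral factorization.
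\end{abstract}

\noindent\textbf{Keywords:} periodically stationary increments, optimal linear estimate, mean square error, minimality condition, Toeplitz operator, long memory.

\noindent\textbf{AMS subject classifications:} 60G10, 60G25, 62M20.

\section{Introduction}

Many non-stationary time series become stationary after differencing at one or several seasonal lags. The seasonal ARIMA models of Box and Jenkins \cite{BJ} are the standard example. The differenced series may have long memory, as in the fractional models of Hosking \cite{Hosking}, or may be periodically correlated in the sense of Gladyshev \cite{Gladyshev}. Luz and Moklyachuk \cite{LM} combined these features in the class of sequences with periodically stationary generalized multiple (GM) increments.

The central result of \cite{LM} is its Theorem 3.1. It gives the spectral characteristic and the mean square error of the optimal forecast of a functional $A\xi=\sum_{k\ge0}a(k)^\top\xi(k)$ from observations at the points $k<0$. The error is expressed in two ways:
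\begin{equation}\label{intro}
\Delta=\langle Da,\bF^{-1}Da\rangle=\|D\mathbf A\varphi\|^2 .
\end{equation}
Here $Da$ is the sequence of coefficients of the functional in terms of the increments, $\bF$ is the block Toeplitz operator generated by the inverse spectral density of the increments, $\mathbf A$ is the Hankel matrix of $a$, and $\varphi$ is the sequence of moving average coefficients. The periodic, fractional and minimax results of \cite{LM} all start from this theorem.

The proof in \cite{LM} follows Kolmogorov's projection method, as does the later treatment of noisy observations \cite{LM2}. It introduces unknown coefficients $c$, derives the infinite system $\bF c=Da$, infers the invertibility of $\bF$ in $\ell_2$ from the existence and uniqueness of the projection, and then computes the error. The moving average form of the answer is left to a separate verification. The inversion is the delicate step, since the hypotheses allow the spectral density to have both poles and zeros, and the system may then have no solution in $\ell_2$ (Example \ref{ex}).

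The usual way to invert a Toeplitz operator is to factorize its symbol; see Calder\'on, Spitzer and Widom \cite{CSW}. For minimal vector sequences the resulting inverse matrix is recorded by Inoue \cite[Remark 2.1]{Inoue}. That route rests on the existence of outer matrix factors and on the fact that their inverses belong to the Hardy class $H^2$. Subba Rao and Yang \cite{SY} solve Toeplitz systems by means of linear prediction, and Espinasse, Gamboa and Loubes \cite{EGL} use Schur complements. Both papers treat scalar densities that are bounded above and away from zero.

In this article we write the inverse down at the outset. It is the covariance matrix $\bG$ of the errors made in forecasting the individual increments. The forecasting formulas, with $\bG$ in place of $\bF^{-1}$, are read off from the Fourier coefficients of the error, and one application of Parseval's identity shows that $\bG$ inverts $\bF$. There are no unknown coefficients, no factorization theorem and no theory of analytic functions. The second expression in \eqref{intro} is the squared norm of the same error in the basis of innovations, so it needs no separate verification of optimality.

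The underlying principle is classical for finitely many variables: the covariance matrix of regression errors is the inverse of a block of the inverse covariance matrix. The closest earlier arguments that we know are those of Kasahara, Pourahmadi and Inoue \cite[Lemma 2.5 and Section 3.3]{KPI}, who apply it to prediction, and of Inoue \cite[Theorem 3.1]{Inoue}, who writes the inverse of a finite Toeplitz matrix as a Gram matrix of projections. To treat the infinite matrix directly we use the familiar fact that forecast errors with a finite horizon are uncorrelated at large lags. Deducing pointwise information from such orthogonality is a device of Helson and Lowdenslager \cite{HL}. The expansion in innovations is the classical one of Wold and Kolmogorov; see \cite{Rozanov}. Our contribution is the proof obtained by combining these ideas. The forecasting formulas are those of \cite{LM}.

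Section \ref{sec2} recalls the definitions. Section \ref{sec3} contains the proof of the theorem, a comparison with its printed form, and the versions for finite sums and for periodically stationary increments. Section \ref{sec4} shows by an example why $\bF^{-1}Da$ has to be read as a matrix product, which need not belong to $\ell_2$. A summation by parts is deferred to the Appendix. No result of \cite{LM} is used. The minimax applications given there are not considered.

\section{Sequences with stationary and periodically stationary GM increments}\label{sec2}

\subsection{Definitions and spectral representation}

Vectors are columns in $\mathbb C^T$. We write
\[
d\sigma=\frac{d\lambda}{2\pi},\qquad
\widehat u(k)=\ip e^{-ik\lambda}u\,d\sigma,\qquad
\langle x,y\rangle=\sum_{k\ge0}y(k)^*x(k).
\]
The spaces $L_1$, $L_2$ are taken with respect to $\sigma$, and $\ell_1$, $\ell_2$ consist of vector sequences indexed by $k\ge0$.

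Fix positive integers $\mu_j$, $s_j$, $d_j$, $j=1,\dots,J$, which are the steps, the seasons and the orders of differencing. Define numbers $e(k)$ and $d(k)$ by
\[
\chi(z)=\prod_{j=1}^J(1-z^{\mu_js_j})^{d_j}=\sum_{k=0}^n e(k)z^k,\qquad
\frac1{\chi(z)}=\sum_{k=0}^\infty d(k)z^k,
\]
and put
\[
\beta(i\lambda)=\prod_{j=1}^J\ \prod_{|k|\le s_j/2}\Big(i\lambda-\frac{2\pi ik}{s_j}\Big)^{d_j},\qquad
\theta(\lambda)=\frac{\chi(e^{-i\lambda})}{\beta(i\lambda)}.
\]
All that we need about $\theta$ is that it is finite and non-zero almost everywhere.

\begin{ozn}\label{def}
The GM increment of a vector sequence $\xi(m)$, $m\in\mathbb Z$, is
\begin{equation}\label{incr}
Y(m)=\sum_{k=0}^n e(k)\xi(m-k).
\end{equation}
We say that $\xi$ has stationary GM increments with spectral density $f$ if $Y$ is a centred stationary sequence and
\[
\E\,Y(m)Y(0)^*=\ip e^{im\lambda}|\theta(\lambda)|^2f(\lambda)\,d\sigma .
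\]
\end{ozn}

This is the setting of \cite[Section 3]{LM}, where the step is also fixed and the mean is taken to be zero. The spectral representation of $Y$ has the form $Y(m)=\ip e^{im\lambda}\theta\,dZ$ with $\E\,dZ\,dZ^*=f\,d\sigma$. Let $\cH$ be the closed span of the components of all $Y(k)$, and $\cH_m$ the closed span of those with $k\le m$. Put
\[
w=|\theta|^2f^\top,\qquad I(u)=\ip\theta\,u^\top dZ .
\]
By the spectral representation \cite[Chapter I]{Rozanov}, $I$ is an isometry of the weighted space $L_2(w)$ onto $\cH$:
\begin{equation}\label{isom}
\E\,I(u_1)\overline{I(u_2)}=\ip u_2^*\,w\,u_1\,d\sigma,\qquad
I(e^{ik\lambda}x)=x^\top Y(k),\quad x\in\mathbb C^T.
\end{equation}

\begin{ozn}
A scalar sequence $\zeta(t)$ has periodically stationary GM increments with period $T$ if the sequence $\sum_{k=0}^ne(k)\zeta(t-kT)$ is centred and its covariance function is invariant under the shift of both arguments by $T$.
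\end{ozn}

For such a sequence the blocks
\begin{equation}\label{block}
\xi(m)=\big(\zeta(mT),\dots,\zeta(mT+T-1)\big)^\top
\end{equation}
have a stationary increment \eqref{incr}.

\subsection{Moving average representation}

Let $\eps(k)$, $k\in\mathbb Z$, be $q$-dimensional random vectors whose components form an orthonormal system. They are \emph{innovations} of $Y$ if, for every $m$, the components with $k\le m$ span $\cH_m$. The \emph{canonical} moving average representation and factorization are then
\begin{equation}\label{MA}
Y(k)=\sum_{m=0}^\infty\varphi(m)\eps(k-m),\qquad
|\theta|^2f=\Phi\Phi^*,\qquad
\Phi(\lambda)=\sum_{m=0}^\infty\varphi(m)e^{-im\lambda}.
\end{equation}
If $Z_\eps$ is the random spectral measure of $\eps$, the first relation reads $\theta\,dZ=\Phi\,dZ_\eps$. As in \cite{LM}, $\Psi$ denotes a $q\times T$ matrix function such that $\Psi\Phi$ is the identity matrix almost everywhere. These objects enter only the last part of Theorem \ref{main}, where they belong to the hypothesis.

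\section{Error covariance method of forecasting}\label{sec3}

\subsection{Forecasting of a vector sequence with stationary GM increments}

Let $\xi$ be as in Definition \ref{def}. The functional
\[
A\xi=\sum_{k=0}^\infty a(k)^\top\xi(k)
\]
is to be estimated from the values $\xi(k)$, $k\le-1$. We make two assumptions.
\begin{itemize}
\item The series defining $b=Da$ converge, and $b$ is summable:
\begin{equation}\label{sum}
b(k)=\sum_{m=k}^\infty d(m-k)a(m),\qquad \sum_{k=0}^\infty\|b(k)\|<\infty .
\end{equation}
\item The density $f$ is invertible almost everywhere and satisfies the \emph{minimality condition}
\begin{equation}\label{min}
\ip\Tr w^{-1}\,d\sigma=\ip|\theta|^{-2}\Tr f^{-1}\,d\sigma<\infty .
\end{equation}
\end{itemize}

Next we define the operator $\bF$. Let $X\in L_1$ have no negative frequencies, and let $x=(\widehat X(k))_{k\ge0}$. Whenever $w^{-1}X\in L_1$, put
\begin{equation}\label{F}
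(\bF x)(k)=\widehat{w^{-1}X}(k),\qquad k\ge0 .
\end{equation}
This is the Toeplitz operator with symbol $w^{-1}$. Its matrix has the blocks
\begin{equation}\label{blocks}
F(k,j)=\ip e^{i(j-k)\lambda}|\theta|^{-2}(f^{-1})^\top d\sigma,\qquad k,j\ge0 .
\end{equation}
As an operator in $\ell_2$ it is taken on the domain
\[
\cD=\{x:\ X\in L_2,\ w^{-1}X\in L_2\},
\]
which is all of $\ell_2$ when $w^{-1}$ is bounded.

\medskip
\textbf{Stage i: passing to increments.}
An infinite series $A\xi$ is understood as its Abel sum, that is, as the limit in probability of $\sum_k\rho^ka(k)^\top\xi(k)$ as $\rho\uparrow1$. This is the ordinary sum whenever the series converges almost surely or in mean square.

\begin{lema}\label{parts}
Under condition \eqref{sum} the functional $A\xi$ exists, and
\[
A\xi=\sum_{k=0}^\infty b(k)^\top Y(k)-V\xi,
\]
where
\[
V\xi=\sum_{k=-n}^{-1}v(k)^\top\xi(k),\qquad v(k)=\sum_{l=0}^{k+n}e(l-k)b(l).
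\]
\end{lema}
\begin{proof}
This is summation by parts; the details are in Appendix \ref{app}.
\end{proof}

Thus $A\xi=I(B)-V\xi$, where $B(\lambda)=\sum_{k\ge0}b(k)e^{ik\lambda}$, and $V\xi$ is observed. As in \cite{LM}, a linear estimate of $A\xi$ is a variable $U-V\xi$ with $U\in\cH_{-1}$. Let $P$ be the orthogonal projection onto $\cH_{-1}$, applied to vectors componentwise. The optimal choice is $U=PI(B)$, and its error is
\begin{equation}\label{eta}
\eta=\sum_{k=0}^\infty b(k)^\top\eta_k,\qquad \eta_k=Y(k)-PY(k).
\end{equation}
The series converges absolutely in $\cH$. Write $\eta=I(u)$. Then the optimal estimate, its spectral characteristic and its mean square error are
\begin{equation}\label{est}
\widehat A\xi=\ip h^\top dZ-V\xi,\qquad h=\theta(B-u),\qquad \Delta=\E|\eta|^2 .
\end{equation}

\medskip
\textbf{Stage ii: covariances of the error.}
Let $\bG$ be the matrix with the blocks
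\begin{equation}\label{G}
G(k,j)=\E\,\overline{\eta_k}\,\eta_j^\top,\qquad k,j\ge0 .
\end{equation}
It is Hermitian, and its entries are bounded by $\E\|Y(0)\|^2$. Hence the product $c=\bG b$ is given by absolutely convergent series.

Put $C=wu$. The eigenvalues of a positive matrix do not exceed its trace, so for every $y\in L_2(w)$ we have almost everywhere
\begin{equation}\label{ineq}
\|y\|^2\le(\Tr w^{-1})\,y^*wy,\qquad \|wy\|^2\le(\Tr w)\,y^*wy .
\end{equation}
Both traces are integrable. By the Cauchy--Schwarz inequality, $y\mapsto y$ and $y\mapsto wy$ are continuous maps of $L_2(w)$ into $L_1$. In particular $u,C\in L_1$.

Since $I(B-u)\in\cH_{-1}$, the function $B-u$ is a limit in $L_2(w)$, and therefore in $L_1$, of trigonometric polynomials with negative frequencies only. Hence
\begin{equation}\label{uhat}
\widehat u(k)=b(k),\qquad k\ge0 .
\end{equation}
Since $\eta\perp\cH_{-1}$, formulas \eqref{isom} and \eqref{eta} give
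\begin{equation}\label{Chat}
\widehat C(k)=\E\,\eta\,\overline{Y(k)}=
\begin{cases}
0,&k<0,\\
\E\,\eta\,\overline{\eta_k}=c(k),&k\ge0 .
\end{cases}
\end{equation}
So $C$ is the function with Fourier series $\sum_{k\ge0}(\bG b)(k)e^{ik\lambda}$, and
\begin{equation}\label{answer}
h=\theta(B-w^{-1}C),\qquad
\Delta=\ip C^*w^{-1}C\,d\sigma=\E\,I(B)\overline\eta=\langle b,\bG b\rangle .
\end{equation}

\medskip
\textbf{Stage iii: $\bG$ is the inverse of $\bF$.}
The construction of $\eta$, $u$ and $C$ applies to every $b\in\ell_1$. As $w^{-1}C=u$, relations \eqref{uhat} and \eqref{Chat} say exactly that
\begin{equation}\label{right}
\bF\bG b=b,\qquad b\in\ell_1 .
\end{equation}

Now let $b(k)=0$ for $k>N$. Then $\eta\in\cH_N$. For $m>N$ the shifted error $I(e^{-im\lambda}u)$ lies in $\cH_{-1}$ and is orthogonal to $\eta$, that is,
\[
\ip e^{im\lambda}\,u^*wu\,d\sigma=0,\qquad m>N .
\]
The real integrable function $u^*wu$ is therefore a trigonometric polynomial, and so it is bounded. By \eqref{ineq}, both $u$ and $C$ belong to $L_2$. Thus $\bG b\in\cD$, and for every $x\in\cD$ Parseval's identity gives
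\[
\langle x,b\rangle=\ip u^*X\,d\sigma=\ip C^*w^{-1}X\,d\sigma=\langle\bF x,\bG b\rangle .
\]
Taking for $b$ the coordinate vectors, and recalling that $\bG$ is Hermitian, we obtain
\begin{equation}\label{left}
\bG\bF x=x,\qquad x\in\cD .
\end{equation}
Hence $\bF$ is injective on $\cD$, its range contains the coordinate vectors, and the matrix of its inverse is $\bG$.

\medskip
Finally, suppose that the canonical representation \eqref{MA} is given. The map $1-P$ deletes the innovations with negative index, so $\eta_k=\sum_{j=0}^k\varphi(k-j)\eps(j)$. By \eqref{eta}, the orthonormal expansion of $\eta$ is $\sum_{j\ge0}r(j)^\top\eps(j)$, where
\begin{equation}\label{r}
r(j)=\sum_{m=0}^\infty\varphi(m)^\top b(j+m)
=\sum_{m=0}^\infty\sum_{l=j}^\infty\varphi(m)^\top a(m+l)\,d(l-j).
\end{equation}
This is the sequence denoted by $D\mathbf A\varphi$ in \eqref{intro}. It follows that $\Delta=\sum_j\|r(j)\|^2$. With $R(\lambda)=\sum_{j\ge0}r(j)e^{ij\lambda}$ we also have
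\[
\eta=\ip R^\top dZ_\eps=\ip R^\top\Psi\Phi\,dZ_\eps=I(\Psi^\top R),
\]
so that $u=\Psi^\top R$.

We have proved the following theorem.

\begin{thm}[cf.\ {\cite[Theorem 3.1]{LM}}]\label{main}
Let $\xi$ be a vector sequence with stationary GM increments whose spectral density $f$ satisfies \eqref{min}, and let the coefficients $a(k)$ satisfy \eqref{sum}.
\begin{enumerate}
\item[(a)] The operator $\bF:\cD\to\ell_2$ is injective, and its range contains all finitely supported sequences. Its inverse acts by the matrix $\bF^{-1}=\bG$ of \eqref{G}. For every $b\in\ell_1$ the matrix product $c=\bF^{-1}b$ converges absolutely and solves $\bF c=b$ in the sense of \eqref{F}.

\item[(b)] The optimal linear estimate of $A\xi$ from the observations at the points $-1,-2,\dots$ is $\widehat A\xi=\ip h^\top dZ-V\xi$. Its spectral characteristic and mean square error are
\begin{align}
h^\top&=\frac{\chi(e^{-i\lambda})}{\beta(i\lambda)}\,B^\top-
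\frac{\overline{\beta(i\lambda)}}{\chi(e^{i\lambda})}\,C^\top f^{-1},\label{h1}\\
\Delta&=\ip|\theta|^{-2}\,C^\top f^{-1}\,\overline C\,d\sigma=\langle Da,\bF^{-1}Da\rangle,\label{D1}
\end{align}
where $B=\sum_{k\ge0}(Da)(k)e^{ik\lambda}$, and $C$ is the integrable function with Fourier series $\sum_{k\ge0}(\bF^{-1}Da)(k)e^{ik\lambda}$.

\item[(c)] If the canonical factorization \eqref{MA} holds, then, with $r=D\mathbf A\varphi$ given by \eqref{r},
\begin{equation}\label{h2}
h=\frac{\chi(e^{-i\lambda})}{\beta(i\lambda)}\Big(B-\Psi^\top\sum_{j=0}^\infty r(j)e^{ij\lambda}\Big),\qquad
\Delta=\|D\mathbf A\varphi\|^2 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{zau}
In addition to \eqref{sum} and \eqref{min}, the theorem in \cite{LM} assumes that $\sum\|a(k)\|$, $\sum(k+1)\|a(k)\|^2$ and $\sum(k+1)\|b(k)\|^2$ are finite. We have not assumed these three conditions.

Three details of the printed formulas have been adjusted. The blocks \eqref{blocks} are transposed, because they act on columns. The integral in \eqref{D1} contains $f^{-1}$ where \cite{LM} prints $f$; that is a misprint, since $\Delta$ and $C$ are both homogeneous of degree one in $f$. Lastly, the factor $1/(2\pi)$ is included in the definition of the spectral density, as the error formulas of \cite{LM} require.
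\end{zau}

\begin{zau}
The answer does not depend on our choice of the domain $\cD$, because $\bG b$ is the only solution of $\bF c=b$ in the whole class where \eqref{F} makes sense. Indeed, if $\bF x=0$, then $(w^{-1}X)^*X$ is a finite sum of products of two $H^1$ functions, the first of which vanishes at the origin. It is also non-negative on the circle. Neuwirth and Newman \cite{NN} proved that an $H^{1/2}$ function with non-negative boundary values is constant. Hence $X^*w^{-1}X=0$ and $X=0$. This remark is not used in any of the proofs.
\end{zau}

\subsection{Estimates of a finite sum and of a single value}

If $a(k)=0$ for $k>N$, then $b(k)=0$ for $k>N$, and \eqref{sum} holds automatically. Theorem \ref{main} thus contains the following statement.

\begin{nas}\label{finite}
Let $f$ satisfy \eqref{min}. The optimal linear estimate of $A_N\xi=\sum_{k=0}^Na(k)^\top\xi(k)$ is described by \eqref{h1} and \eqref{D1} with
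\[
(Da)(k)=\sum_{m=k}^Nd(m-k)a(m),
\]
and in this case $\bF^{-1}Da\in\cD\subset\ell_2$. If \eqref{MA} holds, it is also described by \eqref{h2}, where $r(j)=0$ for $j>N$.
\end{nas}

Let $\delta_p$ be the $p$th coordinate vector of $\mathbb C^T$. For the single value $\xi_p(N)=\delta_p^\top\xi(N)$ we have $b(k)=d(N-k)\delta_p$, $0\le k\le N$. Substitution in \eqref{r} gives the next corollary.

\begin{nas}\label{single}
Under \eqref{min} and \eqref{MA}, the optimal linear estimate of $\xi_p(N)$, $N\ge0$, has mean square error
\[
\Delta=\sum_{k=0}^N\Big\|\sum_{m=0}^kd(k-m)\varphi(m)^\top\delta_p\Big\|^2 .
\]
If $N<\min_j\mu_js_j$, then $d(k)=0$ for $1\le k\le N$, and $\Delta=\sum_{k=0}^N\|\varphi(k)^\top\delta_p\|^2$.
\end{nas}

\subsection{Forecasting of a sequence with periodically stationary GM increments}

Let $\zeta$ have periodically stationary GM increments with period $T$. Consider $A\zeta=\sum_{t\ge0}\alpha(t)\zeta(t)$, summed in blocks of length $T$. With $\xi$ as in \eqref{block} and
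\begin{equation}\label{ablock}
a(m)=\big(\alpha(mT),\dots,\alpha(mT+T-1)\big)^\top
\end{equation}
we have $A\zeta=A\xi$. Observing $\zeta(t)$ for $t\le-1$ is the same as observing $\xi(m)$ for $m\le-1$. Theorem \ref{main} therefore applies without change.

\begin{thm}
Suppose that the sequence \eqref{block} has a spectral density satisfying \eqref{min} and that the coefficients \eqref{ablock} satisfy \eqref{sum}. Then the optimal linear estimate of $A\zeta$ from $\zeta(t)$, $t\le-1$, has spectral characteristic \eqref{h1} and mean square error \eqref{D1}. If \eqref{MA} holds, they are also given by \eqref{h2}.
\end{thm}

A finite sum $\sum_{t=0}^M\alpha(t)\zeta(t)$ and a single value $\zeta(M)$ are covered by Corollaries \ref{finite} and \ref{single} with $N=\lfloor M/T\rfloor$ and $p=M+1-NT$.

\section{An example of forecasting with long memory}\label{sec4}

The following example satisfies all the hypotheses of \cite[Theorem 3.1]{LM}. It shows that $\bF^{-1}Da$ cannot in general be required to lie in $\ell_2$.

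\begin{pry}\label{ex}
Let $T=1$ and $\chi(z)=1-z$, and let $Y$ be fractional noise of order $2/5$. Then \cite{Hosking}
\[
w(\lambda)=|1-e^{-i\lambda}|^{-4/5},\qquad
\varphi(m)=\frac{\Gamma(m+2/5)}{\Gamma(2/5)\,m!}\ge\kappa\,(m+1)^{-3/5}
\]
for some $\kappa>0$. The function $w^{-1}$ is bounded, so \eqref{min} holds and $\cD=\ell_2$. Take
\[
b(k)=(k+1)^{-6/5},\qquad a(k)=b(k)-b(k+1).
\]
Then $Da=b$ and $0<a(k)<b(k)$, and both $\sum b(k)$ and $\sum(k+1)b(k)^2$ are finite. Keeping only the terms $m\le j$ in \eqref{r}, we get
\[
r(j)\ge\kappa\,(j+1)^{2/5}(2j+1)^{-6/5}\ge\kappa_1(j+1)^{-4/5},\qquad \kappa_1=2^{-6/5}\kappa .
\]
Consequently
\[
(\bG b)(k)=\E\,\eta\,\overline{\eta_k}=\sum_{j=0}^k\varphi(k-j)r(j)\ge\kappa\kappa_1(k+1)^{-2/5},
\]
and $\bG b\notin\ell_2$. By \eqref{left}, any solution of $\bF c=b$ in $\ell_2$ would equal $\bG b$, so there is none. Formulas \eqref{h1}--\eqref{h2} nevertheless hold, by Theorem \ref{main}.
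\end{pry}

\section{Conclusions}

Under the minimality condition, the inverse Toeplitz matrix in the forecasting theorem of Luz and Moklyachuk is the covariance matrix of the forecast errors of the increments. For a functional with summable coefficients $Da$, the optimal estimate and its error follow from the two identities \eqref{uhat} and \eqref{Chat}. The inversion reduces to Parseval's identity, because a forecast error with a finite horizon has a bounded spectral density. Expanding the same error in innovations gives the factorized formulas, and passing to blocks gives the periodically stationary case.

\appendix

\section{Proofs}\label{app}

\emph{Proof of Lemma \ref{parts}.}
Let $S$ be the left shift, $(Sx)(k)=x(k+1)$, $k\ge0$. The power series with coefficients $e(k)$ and $d(k)$ are reciprocal. Taking a finite linear combination of the convergent series in \eqref{sum}, we therefore get $\chi(S)b=a$. In particular $a\in\ell_1$.

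If $a$ is finitely supported, then so is $b$. Substituting \eqref{incr} and collecting the coefficients of each $\xi(k)$ gives
\begin{equation}\label{byparts}
\sum_{l\ge0}b(l)^\top Y(l)=\sum_{k\ge0}\big(\chi(S)b\big)(k)^\top\xi(k)+\sum_{k=-n}^{-1}\sum_{l=0}^{k+n}e(l-k)\,b(l)^\top\xi(k),
\end{equation}
which is the assertion.

In the general case let $0<\rho<1$. The operator $\chi(\rho S)$ is invertible in $\ell_1$, each factor being inverted by a geometric series. Put
\[
b_\rho(k)=\rho^k\big(\chi(\rho S)^{-1}\chi(S)b\big)(k).
\]
Then $b_\rho(k)=O(\rho^k)$ and $(\chi(S)b_\rho)(k)=\rho^ka(k)$. The recursion \eqref{incr} expresses $\xi(k)$, $k\ge0$, through $Y(0),\dots,Y(k)$ and $\xi(-n),\dots,\xi(-1)$, with coefficients that grow at most polynomially in $k$, as the $d(k)$ do. Hence $\sum_k\rho^k\|\xi(k)\|<\infty$ almost surely, and \eqref{byparts} holds for $b_\rho$ by absolute convergence.

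It remains to show that $b_\rho\to b$ in $\ell_1$ as $\rho\uparrow1$. The left side of \eqref{byparts} then converges in mean square, and the last sum converges pointwise. The operator $\chi(\rho S)^{-1}\chi(S)$ is a finite product of operators
\[
(1-tS^m)^{-1}(1-S^m)=1-(1-t)\sum_{j\ge1}t^{j-1}S^{mj},\qquad t=\rho^m,\quad m\ge1 .
\]
Each has norm at most $2$ and tends strongly to the identity, because $\|S^{mj}x\|_{\ell_1}\to0$ as $j\to\infty$ for every $x\in\ell_1$. Multiplication by $(\rho^k)_{k\ge0}$ is a contraction that also tends strongly to the identity. Thus $b_\rho\to b$. \hfill$\square$

\end{document}
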